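# Quantum Occupancy Oracles from Random Spanning Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum actor-critic algorithms estimate the policy gradient from an occupancy oracle, each call to which simulates an episode of about $H=1/(1-\gamma)$ transitions. This paper shows that the episode can be replaced by a superposition over spanning forests of the state space, which is prepared once and then reused. For any policy with transition matrix $P_\pi$, this state can be prepared with $O(\Lambda)$ transition queries, where $\Lambda=\operatorname{Tr}(I-\gamma P_\pi)^{-1/2}$. Wilson's classical algorithm uses $\operatorname{Tr}(I-\gamma P_\pi)^{-1}$. Given the state, the work of one oracle call in quantum Monte Carlo takes $O(\sqrt H)$ queries instead of $H$. No reversibility, sparsity or access to the time-reversed chain is assumed. Matching lower bounds show that estimating an occupancy average to precision $1/n$ takes $\Theta(\min\{Hn,\Lambda+\sqrt H\,n\})$ queries. The construction also samples the stationary distribution of any irreducible chain with $S$ states and hitting time $t_{\rm hit}$ using $O(\sqrt{S\,t_{\rm hit}})$ queries, which is optimal.

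## 1 Introduction

Reinforcement learning requires many interactions with the environment, and quantum access to the environment can reduce their number. Quantum policy gradient algorithms (Jerbi et al., 2023) obtain a quadratic reduction in the number of episodes by applying quantum multivariate Monte Carlo (Cornelissen et al., 2022) to a superposition of trajectories. Bossens, Bharti and Thompson (2024) extend this approach to actor-critic algorithms with kernel policies. Their central subroutine is the *occupancy oracle*, which prepares the discounted distribution of state-action pairs by running one episode coherently.

This reduces the number of episodes but not their length. For reversible Markov chains, quantum walks also reduce the number of steps (Szegedy, 2004; Montanaro, 2015; Apers and Sarlette, 2019). However, the chain induced by a policy is rarely reversible. The algorithms of Claudon et al. (2025) for non-reversible chains need either the time-reversed chain or approximate reversibility. Quantum value iteration (Wang et al., 2021; Doriguello, 2026) applies to arbitrary chains, but its cost is multiplied by the number of states.

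We therefore ask whether each call to the occupancy oracle has to cost a whole episode. We show that its amortised cost is the square root of the episode length, and we determine how many calls are needed before this saving applies.

### 1.1 Using spanning forests for occupancy-based sampling

A trajectory stores one transition per time step, whereas a spanning forest stores one transition per state. A walk can be run on a forest by overwriting the stored transition whenever it returns to a state. In equilibrium, the overwritten transition is distributed as a fresh sample, even when all other stored transitions are given. It can therefore be uncomputed with the *forward* transition oracle. This property underlies the Markov chain tree theorem (Anantharam and Tsoucas, 1989), and we use it in place of reversibility.

### 1.2 Overview of the contributions

Let $S$ be the number of states, $H=1/(1-\gamma)$, and $\Lambda=\operatorname{Tr}(I-\gamma P_\pi)^{-1/2}$, which is at most $S\sqrt H$. We count individual transition queries.

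- Section 4 prepares the forest state with $O(\Lambda)$ queries (Theorem 4.1).
- Section 5 derives an occupancy oracle that leaves no trajectory in auxiliary registers (Theorem 5.1). It also gives samplers for the occupancy and stationary distributions of arbitrary chains.
- Section 6 reduces the leading term in the query complexity of the actor-critic algorithms CQRAC and DCQRAC of Bossens et al. (2024) by a factor $\sqrt H$ (Theorem 6.1).
- Section 7 proves matching lower bounds (Theorems 7.1 and 7.2). Over all environments with $S$ states, the cost $\sqrt H$ per call is reached after order $S$ calls and not before.

**Table 1.** Transition queries at constant success probability. Gradient samples lie in $\mathbb R^d$ and have Euclidean norm at most $B$, and $\epsilon$ is the $\ell_\infty$ error.

| Task | Earlier work | This paper |
|---|---|---|
| Actor-critic gradient | $\tilde O(H^2B/\epsilon)$ (Bossens et al.) | $O(\Lambda+H^{3/2}B\sqrt{\log 2d}/\epsilon)$ |
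| Value of a policy | $\tilde O(H^2/\epsilon)$ by episodes; $\tilde O(SH^{3/2}/\epsilon)$ (Wang et al.) | $\Theta(\min\{H^2/\epsilon,\ \Lambda+H^{3/2}/\epsilon\})$ |
| Random spanning forest | $\operatorname{Tr}(I-\gamma P_\pi)^{-1}$ (Wilson) | $O(\operatorname{Tr}(I-\gamma P_\pi)^{-1/2})$ |
| One occupancy sample | $O(H)$ | $O(\Lambda)$, and $\tilde O(S^{3/4}\sqrt H)$ |
| One stationary sample | $O(t_{\rm hit})$ (Wilson) | $\Theta(\sqrt{S\,t_{\rm hit}})$ |

## 2 Preliminaries

### 2.1 Markov decision processes and occupancy measures

Consider a Markov decision process (MDP) with finite state and action sets $\mathcal S$ and $\mathcal A$, initial distribution $d_0$, discount factor $\gamma\in(0,1)$ and infinite horizon. A policy $\pi$ induces the matrix $P_\pi(s,s')=\sum_a\pi(a|s)P(s'|s,a)$. Put $S=|\mathcal S|$, $G=(I-\gamma P_\pi)^{-1}$ and
$$
\Lambda=\operatorname{Tr}G^{1/2},\qquad G^{1/2}=\sum_{t\ge0}\binom{2t}{t}4^{-t}\gamma^tP_\pi^t .
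$$
The occupancy measure is $\nu(s,a)=\sum_t\gamma^t\,\mathbb P(s_t=s,a_t=a)$, and the occupancy distribution is $\tilde\nu=\nu/H$. We write $\tilde\nu(s)$ for its state marginal. Actor-critic algorithms estimate
$$
g=\sum_{s,a}\nu(s,a)X(s,a)\in\mathbb R^d
$$
for a known function $X$, such as $X(s,a)=(\hat Q(s,a)-b(s))\nabla\log\pi(a|s)$. We also allow $X$ to depend on the reward, which covers policy evaluation.

An *episode* starts from $d_0$ and ends with probability $1-\gamma$ after each step. Its mean length is $H$, and its last state-action pair has law $\tilde\nu$. The sum $Y$ of $X$ along an episode has mean $g$.

**Lemma 2.1. Elementary bounds.**

**a)** $S\le\Lambda\le\sqrt{S\operatorname{Tr}G}\le S\sqrt H$.

**b)** $\operatorname{Tr}\operatorname{Cov}(Y)\le4H^2\,\mathbb E_{\tilde\nu}\|X\|_2^2$.

*Proof.* **a)** The matrix $G^{1/2}$ has non-negative entries, so $1\le G^{1/2}(s,s)^2\le G(s,s)\le H$. Apply Cauchy–Schwarz.

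**b)** It suffices to treat $d=1$. Let $x_t^2=\gamma^t\,\mathbb E X(s_t,a_t)^2$, so that $\sum_tx_t^2=H\,\mathbb E_{\tilde\nu}X^2$. By Cauchy–Schwarz,
$$
\mathbb EY^2\le2\sum_{k\ge0}\gamma^{k/2}\sum_tx_tx_{t+k}\le\frac{2}{1-\sqrt\gamma}\sum_tx_t^2\le4H^2\,\mathbb E_{\tilde\nu}X^2.\qquad\square
$$

### 2.2 The quantum setup

We use the oracles in Definition 2.1 of Bossens et al. (2024). The oracles $O_P$, $\Pi$ and $O_{d_0}$ prepare states with amplitudes $\sqrt{P(s'|s,a)}$, $\sqrt{\pi(a|s)}$ and $\sqrt{d_0(s)}$, and $O_R$ writes the reward in binary. A *query* is one call to one of these oracles or its inverse, possibly controlled. An *instance* is a choice of $(P,r,d_0,\pi)$. Algorithms know $\mathcal S$, $\mathcal A$, $\gamma$, $X$ and upper bounds on the parameters in their query complexity.

Add a vertex $\dagger$ and put $V=\mathcal S\cup\{\dagger\}$. For $s\in\mathcal S$, define the *step state*
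$$
|\psi_s\rangle=\Big(\sum_{a,s'}\sqrt{\pi(a|s)P(s'|s,a)}\,|a,r(s,a),s'\rangle\Big)\otimes\big(\sqrt\gamma\,|1\rangle+\sqrt{1-\gamma}\,|0\rangle\big).
$$
Its basis labels form a finite set $\Omega$ of *arrows*. An arrow points to $s'$ if its last bit is $1$, and to $\dagger$ otherwise. The step state $|\psi_\dagger\rangle$ is the output of $O_{d_0}$, read as an arrow from $\dagger$ to the initial state.

Let $\mathcal L=\operatorname{span}\{|x\rangle|\psi_x\rangle:x\in V\}$. The reflection $R$ about $\mathcal L$ costs $O(1)$ queries. For any workspace $\mathcal W$, a vector in $\mathbb C^V\otimes\mathbb C^\Omega\otimes\mathcal W$ is *parallel* if it lies in $\mathcal L\otimes\mathcal W$, and *orthogonal* if it lies in $\mathcal L^\perp\otimes\mathcal W$.

## 3 Background

We use two sets of earlier results: the adversary method for state conversion, and the theory of random spanning forests.

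### 3.1 State conversion

All vectors below depend on the instance. From here on, a prime denotes the same object for a second instance. The following is the adversary condition of Lee et al. (2011) and Belovs and Yolcu (2023), written for a reflection oracle.

**Definition 3.1. Conversion.** A unit vector $\xi$ *converts* to a unit vector $\tau$ at cost $C$ if there are parallel vectors $\alpha$ and orthogonal vectors $\beta$ with $\|\alpha\|^2+\|\beta\|^2\le C$ such that, for all pairs of instances,
$$
\langle\tau|\tau'\rangle-\langle\xi|\xi'\rangle=\langle\alpha|\beta'\rangle+\langle\beta|\alpha'\rangle.\tag{1}
$$

Four rules follow directly from (1).

1. Pairs $(\alpha,\beta)$ can be combined by direct sums or direct integrals, which adds both their right-hand sides and their costs. In particular, the costs of successive conversions add.
2. A conversion can be reversed, or tensored with a unit vector, at the same cost.
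3. If $\xi_j$ converts to $\tau_j$ at cost $C_j$, then $\sum_j\lambda_j|j\rangle\xi_j$ converts to $\sum_j\lambda_j|j\rangle\tau_j$ at cost $\sum_j|\lambda_j|^2C_j$. The amplitudes $\lambda_j$ may depend on the instance.
4. A pair can be *rescaled* to $(w\alpha,\beta/w)$ for any known $w>0$.

We may also use step states that differ from $\psi_x$ by known unitaries, such as those for another discount factor. Undoing these unitaries on $\alpha$ and $\beta$ preserves all inner products.

**Lemma 3.1. Conversion lemma (Belovs and Yolcu, 2023).** Let $\xi$ and $\tau$ be continuous functions of the step states. If $\xi$ converts to $\tau$ at cost at most $C$ on a class of instances, then a unitary algorithm with $O(1+C/\delta^2)$ queries maps $\xi$ to within distance $\delta$ of $\tau$ on that class.

*Proof.* We recall their argument. First let the class be finite, so that $\mathcal W$ can be taken finite-dimensional. For $v=(\alpha-\beta)/\sqrt2$, equation (1) says that the families $\xi\oplus Rv$ and $\tau\oplus v$ have the same Gram matrix. Hence one unitary $U$ maps $\xi\oplus Rv$ to $\tau\oplus v$ for every instance.

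Prepare $K^{-1/2}\sum_{j=1}^K|j\rangle\xi\oplus0$. In round $j$, apply $R$ to the last summand, and then apply $U$ to the $j$th and last summands. If the last summand were initially $v/\sqrt K$, the result would be exactly $K^{-1/2}\sum_j|j\rangle\tau\oplus v/\sqrt K$. The error is therefore at most $2\|v\|/\sqrt K\le\sqrt{2C/K}$, and the index register can be uncomputed.

Take $K=\max\{1,\lceil8C/\delta^2\rceil\}$. For an infinite class, use the algorithm for a sufficiently fine finite net. This suffices because the step states range over a compact set and $K$ is fixed. $\square$

### 3.2 Random spanning forests

A *configuration* $c$ assigns an arrow $c_x$ to every $x\in V$, with $c_\dagger$ pointing into $\mathcal S$. Put $\psi(c)=\prod_x\psi_x(c_x)$. We call $c$ a *forest* if it has no cycle inside $\mathcal S$, where self-loops count as cycles. Its *roots* are the states pointing to $\dagger$, and $N(c)$ is their number. The *forest law* gives a forest the probability $|\psi(c)|^2/Z$, where $Z$ is the normalising constant. We use two classical results.

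**Matrix-tree theorem.** For $U\subseteq\mathcal S$, independent arrows with laws $|\psi_x|^2$ have no cycle inside $U$ with probability $\det(I-\gamma P_\pi)_U$, the principal minor on $U$. In particular $Z=\det(I-\gamma P_\pi)>0$.

**Wilson's algorithm (Wilson, 1996).** Fix any order on $\mathcal S$ and start with $U=\{\dagger\}$. From the least state outside $U$, walk along freshly drawn arrows until $U$ is reached, storing at each state the arrow last used there. Add to $U$ the path of stored arrows from the starting state, and repeat until $U=V$. The stored arrows on $\mathcal S$ then have the forest law.

The next lemma uses the determinantal structure of the roots (see Avena and Gaudillière, 2018).

**Lemma 3.2. The number of roots.** Under the forest law, $\mathbb EN=(1-\gamma)\operatorname{Tr}G$ and $\operatorname{Var}N\le\gamma(1-\gamma)\operatorname{Tr}G$.

*Proof.* By the matrix-tree theorem and Jacobi's identity for complementary minors, $x$ is a root with probability $k_x=(1-\gamma)G(x,x)\ge1-\gamma$. Likewise, distinct $x$ and $y$ are both roots with probability $k_xk_y-(1-\gamma)^2G(x,y)G(y,x)\le k_xk_y$. Thus $\operatorname{Var}N\le\sum_xk_x(1-k_x)\le\gamma\sum_xk_x$. $\square$

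Quantum algorithms for random spanning trees of a given graph appear in Apers et al. (2025) and Hamoudi et al. (2026). In our setting the edges are directed, and their weights are accessible only through a sampler.

## 4 Forest states

**Definition 4.1. Forest state.** The forest state is
$$
|\Phi\rangle=Z^{-1/2}\sum_{c\text{ forest}}\psi(c)|c\rangle .
$$

We first show how a classical process that overwrites arrows gives vectors for Definition 3.1. We then apply this to two processes.

### 4.1 Resampling schemes

A *hole* at $x$ is a pair $(x,c_{-x})$, where $c_{-x}$ is a configuration with the arrow at $x$ removed.

**Definition 4.2. Resampling scheme.** A resampling scheme consists of a set of allowed holes and, for every configuration $c$, a permutation $\operatorname{next}_c$ of the set
$$
M(c)=\{x:(x,c_{-x})\text{ is allowed}\}.
$$
Neither depends on the instance. The scheme defines a Markov chain on allowed holes: fill the hole at $x$ with an arrow drawn from $|\psi_x|^2$, obtaining $c$, and remove the arrow at $\operatorname{next}_c(x)$. We require that $\dagger\in M(c)$ exactly when $c$ is a forest, and that a hole at $\dagger$ is reached almost surely from every allowed hole. A *tour* is a run from one hole at $\dagger$ to the next.

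**Lemma 4.1. Resampling lemma.** Let $f(c,x)$ be a real function that does not depend on the instance, and let $F(c)=\sum_{x\in M(c)}f(c,x)$. Suppose that the sum of $f$ over a tour has the same mean $m$ for every starting hole at $\dagger$. For a tour started from the forest law, let $\ell$ be its mean length and $v$ the variance of this sum. Then there are parallel $\alpha$ and orthogonal $\beta$ with $\|\alpha\|^2=\ell$, $\|\beta\|^2=v$ and
$$
\langle\alpha|\beta'\rangle=\frac1{\sqrt{ZZ'}}\sum_c\overline{\psi(c)}\psi'(c)F(c)-m'\langle\Phi|\Phi'\rangle.\tag{2}
$$

*Proof.* Give the hole $z=(x,c_{-x})$ the weight $p(z)=\prod_{y\ne x}|\psi_y(c_y)|^2$. Since $\operatorname{next}_c$ is a permutation, each completion $c$ of $z$ carries flow $|\psi(c)|^2$ into $z$, from exactly one hole. These flows sum to $p(z)$, so $p$ is invariant. The holes at $\dagger$ have total weight $Z$ and are reached from everywhere. By the cycle formula for invariant measures, a tour started from the forest law leaves $z$ on average $p(z)/Z$ times. Equivalently, it performs the step $(c,x)$ on average $|\psi(c)|^2/Z$ times.

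Let $h(x,c_{-x})$ be the expected sum of $f$ until a hole at $\dagger$ is reached, with $h=0$ at such holes. For $x\in M(c)$ and $y=\operatorname{next}_c(x)$, define
$$
\zeta(c,x)=f(c,x)+h(y,c_{-y})-h(x,c_{-x})-m\,\mathbf 1[x=\dagger].
$$
This function has three properties.

(i) Its average over $c_x\sim|\psi_x|^2$ is zero. For $x\ne\dagger$ this is the Bellman equation, and for $x=\dagger$ it is the assumption on $m$.

(ii) Along a tour, $\sum\zeta=\sum f-m$. By (i) the terms are martingale differences, so $v=Z^{-1}\sum_c\sum_{x\in M(c)}|\psi(c)|^2\zeta(c,x)^2$.

(iii) For fixed $c$, the terms in $h$ cancel because $\operatorname{next}_c$ is a permutation. Hence $\sum_{x\in M(c)}\zeta(c,x)=F(c)-m\,\mathbf 1[c\text{ is a forest}]$.

Now set
$$
\alpha=\frac1{\sqrt Z}\sum_c\sum_{x\in M(c)}\psi(c)\,|x\rangle|c_x\rangle|c_{-x}\rangle,\qquad
\beta=\frac1{\sqrt Z}\sum_c\sum_{x\in M(c)}\psi(c)\zeta(c,x)\,|x\rangle|c_x\rangle|c_{-x}\rangle .
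$$
The condition $x\in M(c)$ does not involve $c_x$, so $\alpha$ is parallel. Its squared norm is $\sum_zp(z)/Z=\ell$. By (i), $\beta$ is orthogonal, and by (ii), $\|\beta\|^2=v$. Property (iii) for the primed instance gives (2). $\square$

The function $h$ appears only in the analysis and is never learned by the algorithm.

### 4.2 Episodes and Wilson's algorithm as resampling schemes

**Lemma 4.2. Episode scheme.** Let $\varphi$ be a known real function of a state and its arrow. Let $m$ and $v$ be the mean and variance of its sum along an episode. There are parallel $\alpha$ and orthogonal $\beta$ with $\|\alpha\|^2=H+1$, $\|\beta\|^2=v$ and
$$
\langle\beta|\alpha'\rangle-\langle\alpha|\beta'\rangle=(m'-m)\langle\Phi|\Phi'\rangle.\tag{3}
$$

*Proof.* Allow the holes whose arrows have no cycle in $V$. Every full configuration has a cycle in $V$. If this cycle is unique then $M(c)$ is its vertex set, and otherwise $M(c)$ is empty. In particular, $\dagger\in M(c)$ exactly for forests. Let $\operatorname{next}_c(x)$ be the vertex to which $c_x$ points. This permutes the cycle.

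The hole always moves along the arrow just drawn. A tour therefore consists of one draw from $d_0$ followed by one episode, whatever the starting forest. Apply Lemma 4.1 with $f(c,x)=\varphi(x,c_x)$ for $x\in\mathcal S$ and $f(c,\dagger)=0$. Since $F$ is real, $\langle\beta|\alpha'\rangle$ equals the right-hand side of (2) with $m$ in place of $m'$. Subtracting gives (3). $\square$

**Lemma 4.3. Wilson scheme.** There are parallel $\alpha$ and orthogonal $\beta$ with $\|\alpha\|^2=1+\operatorname{Tr}G$, $\|\beta\|^2=\operatorname{Var}N$ and
$$
\langle\alpha|\beta'\rangle=\langle\Phi|(N-\mathbb E'N)|\Phi'\rangle.\tag{4}
$$

*Proof.* Allow the holes whose arrows have no cycle inside $\mathcal S$. If $c$ has several cycles inside $\mathcal S$, then $M(c)$ is empty. If it has exactly one, then $M(c)$ is that cycle, and we let $\operatorname{next}_c$ follow the arrows.

If $c$ is a forest, then $M(c)=V$. Order $\mathcal S$, and list $V$ as follows. Start with $\dagger$, and repeatedly append the path from the least unlisted state, stopping just before the first listed vertex. Let $\operatorname{next}_c$ be the cyclic successor in this list.

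We claim that a tour is a run of Wilson's algorithm. At a hole at $x\in\mathcal S$, the arrows lead from every state either to $x$ or to $\dagger$. Let $i$ be the least state that leads to $x$, counting $x$ itself. Let $U$ consist of $\dagger$ and the paths from all states below $i$. Suppose that the new arrow points to $y$. There are three cases.

- If $y$ leads to $x$, then $y\notin U$, a cycle is closed, and the hole moves to $y$.
- If $y\notin U$ leads to $\dagger$, we obtain a forest. Its list begins with $U$ and continues along the path from $i$ through $x$ to $y$. The hole again moves to $y$.
- If $y\in U$, we obtain a forest in which the listed path from $i$ ends at $x$. This path is added to $U$, and the hole moves to the least remaining state, or to $\dagger$ if none remains.

In the first two cases $i$ and $U$ are unchanged. These are exactly the steps of Wilson's algorithm, which proves the claim. They also show that $\dagger$ is reached almost surely from every allowed hole.

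Set $f(c,x)=N(c)$ if $\operatorname{next}_c(x)=\dagger$, and $f(c,x)=0$ otherwise. Then $F(c)=N(c)\mathbf 1[c\text{ is a forest}]$, and the sum over a tour is the number of roots of the final forest. By Wilson's theorem, this forest has the forest law for every starting hole. By the matrix-tree theorem,
$$
\ell=\sum_z\frac{p(z)}Z=1+\sum_{x\in\mathcal S}\frac{\det(I-\gamma P_\pi)_{\mathcal S\setminus\{x\}}}{Z}=1+\operatorname{Tr}G .
$$
The result now follows from Lemma 4.1. $\square$

### 4.3 Preparing the forest state

We raise the discount factor continuously from $0$ to $\gamma$. This follows the idea of quantum simulated annealing (Somma et al., 2008), with Lemma 4.3 replacing a spectral gap bound. Amortised quantum walks for reversible chains are developed by Cornelissen et al. (2026). Write $\Phi_u$ and $G_u$ for $\Phi$ and $G$ at discount factor $u$.

**Theorem 4.1. Quantum Wilson theorem.** The state $\Phi_0$ converts to $\Phi_\gamma$ at cost at most $8\Lambda$. Consequently, the forest state can be prepared to within distance $\delta$ with $O(\Lambda/\delta^2)$ queries.

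*Proof.* The amplitude of a forest in $\Phi_u$ depends on $u$ through the factor $u^{(S-N)/2}(1-u)^{N/2}$ and the normalisation. Differentiating gives
$$
\frac{d}{du}\Phi_u=-\frac{N-\mathbb E_uN}{2u(1-u)}\,\Phi_u .
$$
Take $\alpha_u,\beta_u$ from Lemma 4.3 at discount factor $u$, and put $w=(u(1-u))^{-1/4}$. By (4), the pair $\tilde\alpha_u=w\alpha_u$, $\tilde\beta_u=-\tfrac12w^3\beta_u$ satisfies
$$
\frac d{du}\langle\Phi_u|\Phi_u'\rangle=\langle\tilde\alpha_u|\tilde\beta_u'\rangle+\langle\tilde\beta_u|\tilde\alpha_u'\rangle .
$$
By Lemma 3.2 and $\operatorname{Tr}G_u\ge1$, we have $\|\tilde\alpha_u\|^2+\|\tilde\beta_u\|^2\le\frac94w^2\operatorname{Tr}G_u$. Since $\Phi_u$ is continuous at $0$, the direct integral of these pairs converts $\Phi_0$ to $\Phi_\gamma$. Its cost is at most
$$
\frac94\int_0^\gamma\frac{\operatorname{Tr}G_u}{\sqrt{u(1-u)}}\,du
\le\frac94\sum_{t\ge0}\operatorname{Tr}P_\pi^t\int_0^\gamma\frac{u^t\,du}{\sqrt{u(\gamma-u)}}
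=\frac{9\pi}4\Lambda ,
$$
because the last integral equals $\pi\binom{2t}t4^{-t}\gamma^t$.

At $u=0$ every state is a root, so $\Phi_0$ is a product of step states. It can be prepared with $O(S)=O(\Lambda)$ queries. Apply Lemma 3.1. $\square$

Measuring $\Phi$ and following the arrows from $\dagger$ to a root gives a state-action pair with law $\tilde\nu$. Indeed, if Wilson's algorithm starts at the initial state, its first walk is an episode and the last arrow of that walk is kept. One occupancy sample therefore costs $O(\Lambda)$ queries at constant error.

## 5 Occupancy oracles

Definition 6.1 of Bossens et al. (2024) specifies the state $\sum_{s,a}\sqrt{\tilde\nu(s,a)}\,|s\rangle|a\rangle|X(s,a)\rangle$. Their circuit leaves this state entangled with the trajectory, which suffices for mean estimation. The forest state allows the specified state itself to be prepared.

**Theorem 5.1. Occupancy oracle without a trajectory register.** With $|\tilde\nu\rangle=\sum_s\sqrt{\tilde\nu(s)}\,|s\rangle$, the state $\Phi\otimes|0\rangle$ converts to $\Phi\otimes|\tilde\nu\rangle$ at cost $O(\sqrt{SH\log2S})$. Consequently, the occupancy state above can be prepared to within distance $\delta$ with
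$$
O\big((\Lambda+\sqrt{SH\log 2S})/\delta^2\big)
$$
queries.

*Proof.* Write $x_s=\sqrt{\tilde\nu(s)}$. The left-hand side of (1) is $-\frac12\langle\Phi|\Phi'\rangle\sum_s(x_s-x_s')^2$. Fix $s$ and drop the index.

Apply Lemma 4.2 with $\varphi$ equal to $1/H$ at $s$ and $0$ elsewhere. Then $m=x^2$, and $\|\beta\|^2\le4x^2$ by Lemma 2.1b. For $t\ge0$, consider the two pairs
$$
e^{-tx}\big(\alpha,\ \tfrac12x\beta\big)\qquad\text{and}\qquad e^{-tx}\big(x\alpha,\ -\tfrac12\beta\big).
$$
By (3), their combined contribution to the right-hand side of (1) is
$$
\tfrac12(x-x')e^{-t(x+x')}\big(\langle\beta|\alpha'\rangle-\langle\alpha|\beta'\rangle\big)
=-\tfrac12(x-x')^2(x+x')e^{-t(x+x')}\langle\Phi|\Phi'\rangle .
$$
Integrating over $t$ and summing over $s$ gives (1).

It remains to bound the cost. Put $\lambda=\sqrt{S\log2S}$ and $\rho(t)=t^2+\lambda(1+t)$. Rescale the first pair with $w^{-2}=\rho(t)\sqrt{H+1}$ and the second with $w^{-2}=\sqrt{H+1}$. The cost for the state $s$ is then at most $\sqrt{H+1}$ times
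$$
\int_0^\infty\Big(\frac1{\rho(t)}+\rho(t)x^4+2x^2\Big)e^{-2tx}dt
\le\frac{\log(1+\sqrt S)}\lambda+\frac1{\sqrt S}+\frac54x+\lambda x^2 ,
$$
where the integral of $1/\rho$ is split at $t=\sqrt S$. Since $\sum_sx_s^2=1$ and $\sum_sx_s\le\sqrt S$, these bounds sum to $O(\lambda)$.

For the second claim, apply Lemma 3.1 to the successive conversions
$$
\Phi_0|0\rangle\to\Phi_\gamma|0\rangle\to\Phi_\gamma|\tilde\nu\rangle\to\Phi_0|\tilde\nu\rangle .
$$
Then uncompute $\Phi_0$, apply $\Pi$ and compute $X$. $\square$

This conversion leaves the forest intact. A forest for a short horizon can therefore be reused to simulate a long one.

**Corollary 5.1. Sampling in an arbitrary MDP.** For every fixed $\delta>0$, a sample within total variation distance $\delta$ of $\tilde\nu$ can be obtained with $O(S^{3/4}\sqrt H\,(\log 2S)^{1/4})$ queries.

*Proof.* Let $t=H\sqrt{\log(2S)/S}\le H$. If $t<2$, a truncated episode meets the bound. Otherwise put $u=1-1/t$, $Q=(1-u)G_u$ and $q=(t-1)/(H-1)$. Summing a geometric series gives
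$$
(1-\gamma)G=\sum_{k\ge1}q(1-q)^{k-1}Q^k .
$$
Draw $k$ from this geometric law and $s_0$ from $d_0$. Abort if $k>2/(q\delta)$, which has probability at most $\delta/2$.

Apply Theorem 5.1 with discount factor $u$ and a point mass at $s$ as the initial distribution. It appends the state $\sum_y\sqrt{Q(s,y)}\,|y\rangle$ and preserves the arrows on $\mathcal S$. The step states for different $s$ differ by known unitaries, so rule 3 lets us control this conversion on the previously appended state.

Doing so $k$ times, starting from $s_0$, gives a last register with law $Q^k(s_0,\cdot)$. Including Theorem 4.1, the total cost is $O(S\sqrt t+(H/t)\sqrt{St\log2S})$, which is the stated bound. Apply Lemma 3.1 with error $\delta/2$, measure, and draw an action. $\square$

**Corollary 5.2. Stationary distributions.** Let an irreducible chain have stationary distribution $\mu$ and expected hitting times at most $t_{\rm hit}$. At any fixed error, a sample from $\mu$ costs $O(\sqrt{S\,t_{\rm hit}})$ queries, and the state $\sum_s\sqrt{\mu(s)}\,|s\rangle$ costs $O(\sqrt{S\,t_{\rm hit}\log2S})$ queries.

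*Proof.* Fix a state $y$. Starting from $x\neq y$, the expected number of visits to $x$ before $y$ is $\mu(x)$ times the commute time between $x$ and $y$ (Aldous and Fill, 2002, Chapter 2). Splitting at the first visit to $y$ gives $G(x,x)\le2t_{\rm hit}\mu(x)+G(y,x)$. Hence $\operatorname{Tr}G\le2t_{\rm hit}+H$.

By Lemma 3.2, $\mathbb P(N>1)\le\mathbb EN-1\le2t_{\rm hit}/H$. The Markov chain tree theorem states that $\mu(x)$ is proportional to the total weight of spanning trees rooted at $x$. Given $N=1$, the root therefore has law $\mu$, and so $\tilde\nu$ is within $2t_{\rm hit}/H$ of $\mu$ in total variation.

Choose $H$ to be a large constant multiple of $t_{\rm hit}$. Then $\Lambda=O(\sqrt{S\,t_{\rm hit}})$ by Lemma 2.1a, and Theorems 4.1 and 5.1 apply. $\square$

## 6 Analytical policy gradient

Estimating the gradient does not require occupancy samples. It suffices to write directional means into a phase and apply a Fourier transform, as in Jordan (2005) and Cornelissen et al. (2022). The forest state makes these phases cheap.

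**Lemma 6.1. Phase lemma.** In the setting of Lemma 4.2, and for any known $w>0$, the state $\Phi$ converts to $e^{im}\Phi$ at cost $w^2(H+1)+v/w^2$.

*Proof.* For $u\in[0,1]$, take the pair $e^{ium}(w\alpha,-i\beta/w)$. By (3), its contribution to (1) is
$$
i(m'-m)e^{iu(m'-m)}\langle\Phi|\Phi'\rangle=\frac d{du}\langle e^{ium}\Phi|e^{ium'}\Phi'\rangle .
$$
Integrate over $u$. $\square$

**Theorem 6.1. Forest actor-critic theorem.** Let $\sigma^2\ge\operatorname{Tr}\operatorname{Cov}(Y)$. With probability at least $1-\delta$, an estimate $\hat g$ with $\|\hat g-g\|_\infty\le\epsilon$ can be obtained with
$$
O\Big(\Big(\Lambda+\frac{\sigma\sqrt{H\log2d}}{\epsilon}\Big)\log\frac2\delta\Big)
$$
queries.

*Proof.* Let $\eta=1/(H\max\|X\|_\infty+\epsilon)$ and $L=\lceil2\pi/(\eta\epsilon)\rceil$. Let $\Theta$ be the grid of $L$ points with spacing $\eta$, centred at zero. A uniform point of $\Theta$ has mean zero and variance at most $(L\eta)^2/12\le5/\epsilon^2$.

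Consider the state $L^{-1/2}\sum_{\theta\in\Theta}e^{i\theta g_j}|\theta\rangle$. An inverse Fourier transform estimates $\eta g_j$ modulo $2\pi$ to within $2\pi/L\le\eta\epsilon$, with probability at least $8/\pi^2$ (Brassard et al., 2002). Since $\eta(|g_j|+\epsilon)\le1$, this determines $g_j$ to within $\epsilon$. With $k=O(\log2d)$ copies for each coordinate $j$, all $d$ medians are accurate with probability at least $5/6$.

Together these copies form a uniform superposition over $\theta\in\Theta^{d\times k}$ with phases $e^{i\langle\bar\theta,g\rangle}$, where $\bar\theta\in\mathbb R^d$ is the vector of row sums. For each $\theta$, apply Lemma 6.1 to $\varphi=\langle\bar\theta,X\rangle$. Here $m=\langle\bar\theta,g\rangle$ and $v=\bar\theta^{\top}\operatorname{Cov}(Y)\bar\theta$. The entries of $\theta$ are independent and centred, so the average of $v$ is at most $5k\sigma^2/\epsilon^2$. By rule 3, all the phases are applied at total cost
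$$
w^2(H+1)+\frac{5k\sigma^2}{w^2\epsilon^2}=\frac{2\sigma\sqrt{5k(H+1)}}{\epsilon}
$$
for the best $w$.

Precede this with the conversion of Theorem 4.1, and apply Lemma 3.1 with error $1/6$. The estimate is accurate with probability at least $2/3$. The coordinatewise median of $O(\log(2/\delta))$ independent runs has the required confidence. $\square$

**Corollary 6.1. Query complexity of CQRAC and DCQRAC.** If $\mathbb E_{\tilde\nu}\|X\|_2^2\le B^2$, then at constant success probability the gradient can be estimated with
$$
O\big(\Lambda+H^{3/2}B\sqrt{\log2d}/\epsilon\big)
$$
queries.

*Proof.* Take $\sigma=2HB$, by Lemma 2.1b. $\square$

In the notation of Theorems 6.2a and 6.3a of Bossens et al. (2024), one can take $B=d^{\xi(p)}\Delta_QB_p$ for CQRAC and $B=d^{\xi(p)}\kappa_p^{\max}C_p$ for DCQRAC. Those theorems use $\tilde O(HB/\epsilon)$ oracle calls, each of length $\tilde\Theta(H)$ in the infinite-horizon setting.

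## 7 Lower bounds

The upper bounds hold for every unitary implementation of the oracles. For the lower bounds we choose one.

A *parity environment* has one action, a rate $p\in(0,1]$ and hidden bits $z_{ji}$ for $j\in[W]$ and $i\in[L]$. Its states are the triples $(j,i,b)$ with $b\in\{0,1\}$, together with two end states $e_0,e_1$. From $(j,i,b)$, the chain stays in place with probability $1-p$. Otherwise it moves to $(j,i+1,b\oplus z_{ji})$, where $(j,L+1,b)$ means $e_b$. The initial state is $(j,1,0)$ for uniform $j$. Transitions from the end states do not depend on $z$.

We implement $O_P$ as a rotation by the angle $\arcsin\sqrt p$ from a label "stay" towards the label $z_{ji}$, followed by a known relabelling.

**Lemma 7.1. Parity lemma.** Computing the parity of all $WL$ bits with probability at least $0.6$ requires at least $WL/(150\sqrt p)$ queries.

*Proof.* We use the adversary argument of Ambainis (2002). Each rotation is within $\sqrt{2p}$ of the identity. Flipping bit $l$ therefore changes the oracle by at most $3\sqrt p$ in norm, and only on the subspace with index $l$. Let $E_l$ project onto this subspace, let $z^l$ be $z$ with bit $l$ flipped, and let $\Psi_z$ be the state of the algorithm.

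For uniform $z$, consider $J=\mathbb E_z\sum_l|\langle\Psi_z|\Psi_{z^l}\rangle|$. Initially $J=WL$. One query changes $J$ by at most
$$
3\sqrt p\;\mathbb E_z\sum_l\|E_l\Psi_z\|\,\|E_l\Psi_{z^l}\|\le3\sqrt p .
$$
At the end, $\Psi_z$ and $\Psi_{z^l}$ have trace distance at least $0.2$, so $J\le0.98\,WL$. $\square$

**Theorem 7.1. Optimal query complexity of occupancy averages.** Let $H\ge2$, $n\ge34$ and $\Lambda_0\ge4\sqrt H$. Consider estimating $\mathbb E_{\tilde\nu}X$ to within $1/n$ with probability $2/3$. In the worst case over finite MDPs with $\Lambda\le\Lambda_0$ and functions $X$ with values in $[0,1]$, the query complexity is
$$
\Theta\big(\min\{Hn,\ \Lambda_0+\sqrt H\,n\}\big).
$$

*Proof.* **Upper bound.** Corollary 6.1 with $\epsilon=H/n$ gives $O(\Lambda_0+\sqrt Hn)$.

For $O(Hn)$, split time into blocks of $\lceil H\rceil$ steps. Block $k\ge0$ has weight at most $e^{-k}$ under $\tilde\nu$, and a coherent sample from it costs $O((k+1)H)$ queries. The blocks with $k>\log2n$ have total weight at most $1/(2n)$ and are dropped. Estimate the mean in each remaining block by amplitude estimation, with error $e^{k/2}/(6n)$ and failure probability $2^{-k}/6$. The total error is at most $1/n$, and the cost is $O(Hn\sum_k(k+1)^2e^{-k/2})=O(Hn)$.

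**The term $\sqrt Hn$.** We use a two-state example of the kind in Wang et al. (2021). The initial state has $X=0$, and moves with probability $y/H$ to an absorbing state with $X=1$. Then $\Lambda\le2\sqrt H$ and $\mathbb E_{\tilde\nu}X=\gamma y/(1+\gamma y)$.

The derivative in $y$ is at least $1/8$ on $[1/2,1]$, so the algorithm distinguishes $y=1/2$ from $y=1/2+17/n$. The two oracles can be taken to be rotations whose angles $\arcsin\sqrt{y/H}$ differ by at most $17/(n\sqrt H)$. The hybrid argument (Bennett et al., 1997) gives $\Omega(\sqrt Hn)$.

**The term $\min\{Hn,\Lambda_0\}$.** Take a parity environment with $W\le n/9$, $L\le H$, $p=L/H$ and absorbing end states. Let $X$ be the indicator of $e_1$. The absorption time $\tau$ has mean $H$, and its law does not depend on $z$ or on the row $j$. By Jensen's inequality, $\rho=\mathbb E\gamma^\tau\ge\gamma^H\ge1/4$.

If $k$ rows of $z$ have odd parity, then $\mathbb E_{\tilde\nu}X=\rho k/W$. An estimate within $1/n<1/(8W)$ determines $k$, and hence the parity of $z$. By Lemma 7.1, this requires at least
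$$
W\sqrt{LH}/150\tag{5}
$$
queries. The transition matrix is triangular, so
$$
\Lambda=\frac{2WL}{\sqrt{1-\gamma(1-p)}}+2\sqrt H\le4W\sqrt{LH}.
$$
Start from $W=L=1$, raise $L$ to $\lfloor H\rfloor$, and then raise $W$ to $\lfloor n/9\rfloor$. Each increment at most doubles $W\sqrt{LH}$. The last pair with $4W\sqrt{LH}\le\Lambda_0$ therefore gives $\Omega(\min\{Hn,\Lambda_0\})$ in (5). Together the two lower bounds give the theorem. $\square$

**Corollary 7.1. The threshold for amortisation.** Let $H\ge2$ and $n\ge34$, and consider all MDPs with at most $S\ge2$ states. If $S\le n$, the query complexity is $\Theta(\sqrt Hn)$. If $S\ge n$, it is $\Omega(\sqrt Hn\sqrt{\min\{H,S/n\}})$.

*Proof.* The first claim follows from $\Lambda\le S\sqrt H$ and the two-state example. For the second, use (5) with $W=\lfloor n/9\rfloor$ and $L=\lfloor\min\{H,(S-2)/(2W)\}\rfloor$. $\square$

**Theorem 7.2. Lower bounds for sampling.** Consider chains with at most $S\ge4$ states.

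**a)** For $H\ge2$, sampling $\tilde\nu$ within total variation distance $1/40$ requires $\Omega(\min\{H,\sqrt{SH}\})$ queries, even if $\operatorname{Tr}G\le4H$.

**b)** For $t_{\rm hit}\ge\max\{S,22\}$, sampling the stationary distribution within total variation distance $1/10$ requires $\Omega(\sqrt{S\,t_{\rm hit}})$ queries.

*Proof.* Take a parity environment with $W=1$. Given a sample, guess the parity $b$ if the sample is $e_b$, and guess at random otherwise.

**a)** Use absorbing end states, $L=\lfloor\min\{H,(S-2)/2\}\rfloor$ and $p=L/H$. Then $\operatorname{Tr}G\le2L/p+2H=4H$. The correct end state has mass at least $1/4$, and the other has mass zero. The guess succeeds with probability at least $5/8-1/40=0.6$, so Lemma 7.1 applies.

**b)** Put $h=t_{\rm hit}/22$, $L=\lfloor\min\{h,(S-2)/2\}\rfloor$ and $p=L/h$. Each end state is left with probability $1/h$ per step. The chain then restarts at $(1,1,0)$ with probability $0.9$, and at $(1,1,1)$ otherwise.

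This chain is irreducible. A lap has mean length $2h$ and visits any given state with probability at least $0.1$, so all expected hitting times are at most $22h$. The correct end state has stationary mass $0.45$, and the other has $0.05$. The guess succeeds with probability at least $0.7-0.1$, and Lemma 7.1 gives $\Omega(\sqrt{Lh})=\Omega(\sqrt{S\,t_{\rm hit}})$. $\square$

Thus the stationary sampler of Corollary 5.2 is optimal. The occupancy sampler of Section 4.3 is optimal on the class with $S\le H$ and $\operatorname{Tr}G\le4H$.

## 8 Discussion

### 8.1 Applicability

Our results concern queries. We do not bound the gate complexity of the instance-independent unitary in Lemma 3.1. The forest state holds one arrow per state and is rebuilt after each policy update. The method is therefore suited to long horizons and moderate state spaces, and Corollary 7.1 shows that some restriction on the number of states is unavoidable. The bounds do not depend on the number of actions or on the number of successors of a state.

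### 8.2 The cost of a single sample

Theorem 7.1 is tight in $\Lambda$, $H$ and $n$. If only $S$ and $H$ are given, we have not determined the cost of a single occupancy sample. For $H\ge S$, it lies between $\Omega(\sqrt{SH})$ and $\tilde O(S^{3/4}\sqrt H)$. The forest pays for every region that the chain is slow to leave, including regions that an episode is unlikely to enter. A preparation restricted to the regions actually visited might close this gap.

## 9 Conclusion

A call to the occupancy oracle need not cost an episode. A superposition over spanning forests, prepared with $O(\operatorname{Tr}(I-\gamma P_\pi)^{-1/2})$ queries, reduces the amortised cost from $H$ to $\sqrt H$ in every finite MDP. Both terms are necessary in the worst case, up to the point where running episodes is cheaper. The same state gives an optimal sampler for stationary distributions of non-reversible chains from forward transitions alone.
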